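# The Minimax Problem-Dependent Rate under the Polyak–Łojasiewicz Condition with Non-Unique Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Zeevi bound the excess risk of gradient descent and of empirical stationary points by $O(\sigma^2/(\mu n))$ once $n\gtrsim\kappa^2d$. Here $\sigma^2$ is the gradient noise at a population minimizer, $\mu$ is the Polyak–Łojasiewicz constant, $\beta$ controls the gradient increments, and $\kappa=\beta/\mu$. Their proof needs the minimizer to be unique, which their assumptions do not imply. We determine the minimax excess risk without uniqueness, up to absolute constants. On a domain of radius of order $\Delta$, and with logarithms omitted, it is
$$\frac{\sigma^2}{\mu n}+\frac{d^2}{\mu n^2}\Big(\beta^2\Delta^2+\kappa^2\min\{\sigma,\beta\Delta\}^2\Big).$$
Thus no estimator can avoid the global parameter $\beta\Delta$, and for $\sigma\le\beta\Delta$ the problem-dependent rate requires $n\gtrsim\kappa^2d^2$. The leading term nevertheless holds with the noise of the *least noisy* minimizer. It is attained by penalizing the empirical second moment of the gradient. Empirical risk minimization and gradient descent can have excess risk of order $\beta^2\Delta^2d/(\mu n)$ even when $\sigma=0$.

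## 1 Introduction

### 1.1 Background

**Problem statement.** We observe i.i.d. samples $z_1,\dots,z_n$ from an unknown distribution $\mathbb P$, with empirical distribution $\mathbb P_n$. For a loss $\ell(\theta;z)$ on $\Theta\subset\mathbb R^d$, define the population risk, the excess risk and the gradient noise by
$$F(\theta)=\mathbb P\ell(\theta;z),\qquad \mathcal E(\theta)=F(\theta)-\min_\Theta F,\qquad \sigma^2(\theta)=\mathbb P\|\nabla\ell(\theta;z)\|^2 .$$
Xu and Zeevi [1, Section 5] assume that gradient increments are $\beta$-sub-exponential and that $F$ satisfies the Polyak–Łojasiewicz (PL) condition with constant $\mu$. Let $\theta^*$ be a minimizer of $F$ and put $\kappa=\beta/\mu$. At constant confidence and up to lower-order terms, their theorems on empirical stationary points and on gradient descent state that
$$\mathcal E(\hat\theta)\lesssim\frac{\sigma^2(\theta^*)}{\mu n}\qquad\text{once } n\gtrsim\kappa^2d. \tag{1}$$
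The appeal of (1) is that the error depends on the noise at one point and not on the size of $\Theta$.

**Main challenges when the minimizer is not unique.** The proof of (1) uses the error bound
$$\|\nabla F(\theta)\|\ge\mu\|\theta-\theta^*\|. \tag{2}$$
In [1, Appendix B.3] this rests on the claim that smoothness and the PL condition force uniqueness. The function $F(x,u)=\frac\mu2\|u\|^2$ shows that they do not. The omitted case matters, because allowing a continuum of minimizers is a main reason to use the PL condition for overparameterized models.

With non-convex losses, different minimizers can have very different noise. Since $\theta^*$ is arbitrary, (1) then promises the rate of the least noisy one. We ask whether any estimator can deliver this rate, and at what cost.

### 1.2 Contributions and organization of the paper

(1) We prove a lower bound for all estimators (Section 2.2). It contains a term of order $d^2/n^2$ that depends on the radius of $\Theta$ and persists when $\sigma(\theta^*)=0$.

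(2) We match this bound, including every logarithm, with a two-stage estimator that knows neither $\beta$ nor the noise level (Section 2.3).

(3) We give simple examples in which (1) fails for empirical risk minimization (ERM) and gradient descent (Section 3). It fails even if $\sigma(\theta^*)$ is replaced by the largest noise of any minimizer.

The table summarizes the results when $\sigma$ is at most a small multiple of $\beta\Delta$. The factor $\Gamma$ is defined in (4).

| Setting | ERM and gradient descent, worst case | Best estimator |
|---|---|---|
| (2) holds, as in [1] | $\sigma^2/(\mu n)$ | $\sigma^2/(\mu n)$ |
| Every minimizer has noise at most $\sigma$ | $\gtrsim d\sigma^2/(\mu n)$ | $\sigma^2/(\mu n)+O(n^{-3})$ |
| Some minimizer has noise at most $\sigma$ | $\gtrsim \beta^2\Delta^2d/(\mu n)$ | $\sigma^2/(\mu n)+\beta^2\Delta^2d^2\Gamma/(\mu n^2)$ |

All proofs are in the appendices.

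## 2 Problem-dependent rates without uniqueness

### 2.1 Preliminaries

Let $\Theta$ be the closed Euclidean ball of radius $2\Delta$ centered at the origin. Each $\ell(\cdot;z)$ is continuously differentiable, $\nabla F=\mathbb P\nabla\ell$, and $\kappa\ge1$. The symbols $c,C,\lesssim,\asymp$ refer to absolute constants. We write $\|X\|_{\psi_1}=\inf\{K>0:\mathbb Ee^{|X|/K}\le2\}$.

**Assumption 1 (sub-exponential increments).** For all $\theta,\theta'\in\Theta$ and all unit vectors $e$,
$$\|e^T(\nabla\ell(\theta;z)-\nabla\ell(\theta';z))\|_{\psi_1}\le\beta\|\theta-\theta'\|.$$

**Assumption 2 (noise at one minimizer).** Some minimizer $\theta^*$ of $F$ satisfies $\|\theta^*\|\le\Delta$ and $\sigma(\theta^*)\le\sigma$.

**Assumption 3 (PL condition).** For all $\theta\in\Theta$, $\ \mathcal E(\theta)\le\|\nabla F(\theta)\|^2/(2\mu)$.

These are the assumptions of [1, Section 5], with inner radius $\Delta$ and outer radius $3\Delta$, except that [1] also imposes a Bernstein moment condition at $\theta^*$. Our upper bound does not need that condition. Our hard instances satisfy it, since their gradient at $\theta^*$ is zero or a one-dimensional Gaussian.

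An estimator may be randomized and may know $\ell$ and all the parameters. The *minimax excess risk* $\mathcal M_n$ is the infimum of those $r$ for which some estimator has $\mathrm{Prob}(\mathcal E(\hat\theta)>r)\le1/10$ on every problem satisfying Assumptions 1–3.

For a large absolute constant $C_0$, we work in the regime
$$n\ge C_0\Big(\kappa^2d+\frac{\sigma^2}{\mu^2\Delta^2}\Big). \tag{3}$$
Apart from lower-order terms, this is the regime of the gradient descent theorem in [1]. Put $L=\log(n/d)$ and
$$\omega(s)=\bar s\sqrt{\log(e/\bar s)},\qquad \bar s=\min\{s,1\},\qquad\omega(0)=0 .$$
The function $\omega$ is non-decreasing and at most one, and $\omega(s)/s$ is non-increasing. Define
$$\mathcal R_n=\frac{\sigma^2}{\mu n}+\frac{\beta^2\Delta^2d^2}{\mu n^2}\,\Gamma,\qquad 
\Gamma=L+\frac{L^2}{d}+\kappa^2\Big[\omega^2\Big(\frac{\sigma}{\beta\Delta}\Big)+\frac{dL^2}{n}\Big]. \tag{4}$$

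### 2.2 A lower bound for all estimators

**Theorem 1 (minimax lower bound).** *Let $d\ge4$ and $\kappa\ge C_0$, and assume (3). For every estimator there is a problem with infinitely differentiable losses that satisfies Assumptions 1–3 and on which*
$$\mathrm{Prob}\big(\mathcal E(\hat\theta)\ge c\,\mathcal R_n\big)\ge1/8 .$$

**Remarks.** 1) Suppose all sample gradients vanish at $\theta^*$. The error is still at least of order $\beta^2\Delta^2d^2L/(\mu n^2)$. Under (2), the bound in [1] would be $O(\mu/n^2)$. That term comes from an arbitrary cutoff, and a change of units makes it smaller than any power of $n$.

2) For $0<\sigma\le\beta\Delta$ we have $\mathcal R_n\ge\frac{\sigma^2}{\mu n}(1+\kappa^2d^2/n)$. So the rate in (1) requires $n\gtrsim\kappa^2d^2$. At $n\asymp\kappa^2d$, every estimator misses it by a factor of order at least $d$.

3) The terms of $\Gamma$ have two sources. A point can look noiseless because its noise is rare, which gives $L+L^2/d$. A point of low noise can also look stationary when it is not. Moving from there to a minimizer adds noise in all $d$ directions, which gives the terms with $\kappa^2$.

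### 2.3 The matching rate via gradient moment penalization

We use two independent samples of size $n$, with empirical distributions $\mathbb P_n$ and $\mathbb P_n'$. Splitting one sample instead changes only the constants.

**Strategy 1 (two-stage estimator).** Compute
$$\theta_1\in\arg\min_{\|\theta\|\le\Delta}\Big\{n\|\mathbb P_n\nabla\ell(\theta;z)\|^2+\mathbb P_n\|\nabla\ell(\theta;z)\|^2\Big\}, \tag{5}$$
$$\hat\theta\in\arg\min_{\theta\in\Theta}\Big\{\|\mathbb P_n'\nabla\ell(\theta;z)\|+\frac\mu4\|\theta-\theta_1\|\Big\}. \tag{6}$$

The first stage finds a nearly stationary point with low noise. The second stage reduces its gradient without drifting along the set of minimizers.

The point $\theta_1$ need not be close to $\theta^*$. We therefore localize by the empirical second moment of the gradient, where [1] localizes by the distance to $\theta^*$.

**Proposition 1 (localization by the empirical gradient moment).** *Suppose Assumption 1 holds, $\|\theta^*\|\le\Delta$ and $n\ge3d$. Put $D_\theta=\nabla\ell(\theta;z)-\nabla\ell(\theta^*;z)$ and fix $s\ge0$. With probability at least $0.98$, the following hold for all $\|\theta\|\le\Delta$.*

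*(a) $\ \mathbb P\|D_\theta\|^2\le2\,\mathbb P_n\|D_\theta\|^2+C\beta^2\Delta^2\,dL(d+L)/n$.*

*(b) If $\mathbb P_n\|D_\theta\|^2\le s^2$, then*
$$\|(\mathbb P-\mathbb P_n)D_\theta\|\le C\beta\Delta\Big(\omega\Big(\frac s{\beta\Delta}\Big)\sqrt{\frac dn}+\frac{dL}n\Big).$$

**Theorem 2 (excess risk of the two-stage estimator).** *Under Assumptions 1–3 and (3), Strategy 1 satisfies $\mathcal E(\hat\theta)\le C\mathcal R_n$ with probability at least $9/10$. Consequently, under the conditions of Theorem 1,*
$$\mathcal M_n\asymp\mathcal R_n .$$

**Corollary 1 (uniform noise over the minimizers).** *Suppose in addition that $\sigma(\theta)\le\sigma$ at every minimizer in $\Theta$. Repeat (6) on a third sample, with $\hat\theta$ in place of $\theta_1$. With probability at least $9/10$, the resulting excess risk is at most*
$$C\Big(\frac{\sigma^2}{\mu n}+\mu\Delta^2\Big(\frac{\kappa^2d}{n}\Big)^3\Big).$$

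**Remarks.** 1) Strategy 1 uses only $\mu$ and $\Delta$. Theorem 2 therefore applies with the least noise of any minimizer in the ball of radius $\Delta$.

2) By Corollary 1, the $n^{-2}$ term in (4) is the cost of competing with the least noisy minimizer.

**Comparison with existing results.** Uniform convergence of gradients over all of $\Theta$ [2, 3] does not need uniqueness. In our model it gives $(\sigma^2+\beta^2\Delta^2d)/(\mu n)$, and Theorem 2 moves the global parameter to the next order in $n$. The problem-dependent bounds in [4, 5] assume a strongly convex population risk.

Stability bounds [6, 7] impose the PL condition on the empirical risk and depend on a Lipschitz constant or on the size of the loss. Counterexamples about minimizer selection and constraints in that setting appear in [8]. The lower bounds in [9, 10] concern stochastic first-order oracles with a uniform bound on the noise. Theorem 1 applies to estimators that see each loss in full. We know of no earlier minimax rate, or attaining estimator, for the noise at the least noisy minimizer.

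Second-moment penalties on loss values go back to [11] and are developed in [1, Section 3]. Squared minibatch gradients also arise as an implicit regularizer of stochastic gradient descent [12]. Our lower bound combines Assouad's method with random subsets of a packing, a device used by Feldman [13] against ERM.

## 3 Illustrative examples

### 3.1 Empirical risk minimization and gradient descent

**Example 1 (drift along the minimizers).** Take $\beta=\Delta=1$ and $d\ge2$. Write $\theta=(x,u)$, let $Z$ be a matrix of independent standard Gaussians, and set
$$\ell(x,u;Z)=\frac\mu2\|u\|^2-b\,u^TZ\psi(x),\qquad\psi(x)=\frac{\sin\|x\|}{\|x\|}\,x .$$
The population risk is the convex quadratic $\frac\mu2\|u\|^2$.

**Proposition 2 (failure of the standard methods).** *Let $0<\mu,b\le c$ and $n\ge C_0\kappa^2d$, and suppose one of $x,u$ is scalar. Then Assumptions 1–3 hold with $\theta^*=0$ and $\sigma=0$. Moreover, there are deterministic starting points arbitrarily close to $\theta^*$ for which the following holds with probability at least $9/10$. Gradient descent with step size $1/\beta$ stays in $\Theta$ and converges to an empirical risk minimizer. Every empirical risk minimizer is stationary and has excess risk at least $cb^2d/(\mu n)$.*

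For constant $b$ this gives excess risk of order $\beta^2\Delta^2d/(\mu n)$ with $\sigma=0$. If $u$ is scalar, every minimizer has noise at most $b$. Using the noisiest minimizer in (1) then still underestimates the error by a factor of order $d$.

The two theorems of [1, Section 5.3] therefore need an extra hypothesis such as (2). Our examples do not affect them when (2) holds. Increased overfitting in unidentifiable models is a known phenomenon in likelihood theory [14].

### 3.2 Quadratic losses

The $d^2/n^2$ term already appears for quadratic losses with a convex population risk.

**Example 2 (rare linear measurements).** Take $\Delta=1$, $k=\lfloor d/2\rfloor\ge1$ and $p=k/(8n)\le\mu\le1$. Let $q\sim N(0,I_k)$ with probability $p$, and let $q=0$ otherwise. For an unknown unit vector $x^*$ we observe $z=(q,y)$ with $y=q^Tx^*$. For $x,u\in\mathbb R^k$, set
$$\ell(x,u;z)=\frac\mu2\|u\|^2-(q^Tu)(q^Tx-y)+\frac p{2\mu}(q^Tx-y)^2 .$$

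**Proposition 3 (lower bound for quadratic losses).** *Assumptions 1–3 hold with $\beta\le C$ and $\sigma=0$. For every estimator there is an $x^*$ such that $\mathcal E(\hat\theta)\ge k^2/(256\mu n^2)$ with probability at least $3/8$.*

For quadratic losses both (5) and (6) are convex programs. In this class Strategy 1 is therefore efficient, and for fixed large $\kappa$ it is optimal up to logarithms.

### 3.3 Algorithms with local access

For general losses, (5) is a global search. A standard hidden-bump argument [15] shows that such a search is necessary, however large $n$ is. A *local algorithm* is not given $\ell$. At adaptively chosen points it receives the values and all derivatives of the $n$ sample losses.

**Proposition 4 (lower bound for local algorithms).** *Let $d\ge4$, $\kappa\ge C_0$ and $n\ge C_0\kappa^2d$. Suppose a local algorithm uses at most $e^{d/2}$ points, counting its output. Then on some problem satisfying Assumptions 1–3 with $\sigma=0$, its excess risk is at least $c\beta^2\Delta^2d/(\mu n)$ with probability at least $1/8$.*

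## 4 Concluding remarks

Without uniqueness, the leading term of (1) remains attainable, but by a different estimator and with the additional cost in (4). Our characterization is at constant confidence and takes the worst case over sets of minimizers. We leave open the sharp dependence on the confidence level and on the dimension of that set.

## A Proofs for Section 2

Write $\varepsilon=d/n=e^{-L}$. For $c'>0$, replacing $\ell(\theta;z)$ by $c'\ell(\Delta\theta;z)$ multiplies excess risks and $\mathcal R_n$ by $c'$. It preserves $\kappa$, $\Gamma$ and (3). We may therefore take $\Delta=1$ and give $\beta$ any convenient value.

### A.1 Proof of Theorem 1

By integration along a segment, Assumption 1 follows from
$$\|e^T\nabla^2\ell(\theta;z)e'\|_{\psi_1}\le\beta\quad\text{for all }\theta\in\Theta\text{ and all unit }e,e'. \tag{7}$$
We bound the left side by an absolute constant $\beta_0\ge1$ in each construction, and take $\beta=\beta_0$. Put $\lambda=3\mu=3\beta_0/\kappa$. By enlarging $C_0$ we may assume, for an arbitrarily small absolute constant $c_0$, that
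$$\lambda\le1,\qquad L\ge1,\qquad\varepsilon L\le\sqrt\varepsilon\le c_0\lambda. \tag{8}$$

**Part I: a common form for the population risk.** Let $k=\lfloor(d-1)/3\rfloor\ge d/6$. Write $\theta=(x,s,u,v)$ with $x,u,v\in\mathbb R^k$ and $s\in\mathbb R$. The losses ignore any leftover coordinates.

For $0<\eta\le1/400$, a volume argument gives $M=\lceil(2\eta)^{-k}\rceil\ge200^k$ points $x_i$ in the unit ball at mutual distances greater than $2\eta$. The closed balls $K_i$ with center $x_i$ and radius $\eta$ are disjoint.

Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Put $\phi_i(x)=\phi(\|x-x_i\|^2/\eta^2)$. Then $\phi_i$ is supported in $K_i$ and equals one near $x_i$. Also $\|\nabla\phi_i\|\lesssim\eta^{-1}$ and $\|\nabla^2\phi_i\|_{\rm op}\lesssim\eta^{-2}$.

The unknowns are $j\in\{1,\dots,M\}$ and $a,b\in\{\pm k^{-1/2}\}^k$, drawn independently and uniformly. The population risk will be
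$$F=\frac\lambda2\Big[(s-h\chi_j(x))^2+\|u-\rho\chi_j(x)b\|^2+\|v-\alpha sa\|^2\Big]. \tag{9}$$
Here $h,\rho\ge0$ and $\alpha\in[0,1]$ are known. The smooth function $\chi_j$ vanishes at $x_j$ and is at least $1/2$ outside $K_j$. Thus $\theta^*=(x_j,0,0,0)$ is a minimizer and $\mathcal E=F$.

For fixed $x$, (9) is a quadratic in $(s,u,v)$ with minimum zero. It is $\mu$-strongly convex because $s^2+\|v\|^2\le3(s^2+\|v-\alpha sa\|^2)$. This proves Assumption 3.

With $Q=\frac\lambda2[(1+\alpha^2)s^2+\|u\|^2+\|v\|^2]$, expanding (9) gives
$$F=Q-\lambda\alpha s\,a^Tv-\lambda\chi_j\,(hs+\rho\,b^Tu)+\tfrac\lambda2(h^2+\rho^2)\chi_j^2. \tag{10}$$

Call $a$ *hidden* if flipping any one of its coordinates, with all else fixed, changes the law of the sample by at most $0.03$ in Kullback–Leibler divergence. Use the same definition for $b$.

**Lemma 1 (reduction to two estimation problems).** *Suppose an estimator satisfies $\mathrm{Prob}(\hat x\in K_j)\le1/8$. If $a$ is hidden, then $\mathcal E(\hat\theta)\ge\lambda h^2\alpha^2/160$ with probability at least $1/8$. If $b$ is hidden, the same holds with $\lambda\rho^2/40$.*

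*Proof.* Suppose $a$ is hidden. By Pinsker's inequality, flipping one coordinate changes the law by less than $1/5$ in total variation. Hence $\mathrm{Prob}(\hat v_ia_i\le0)\ge2/5$ for every $i$. The fraction of such coordinates lies in $[0,1]$ and has mean at least $2/5$, so it is at least $1/5$ with probability at least $1/4$.

With probability at least $1/8$, this occurs and also $\chi_j(\hat x)\ge1/2$. If $\hat s\le h/4$, the first square in (9) is then at least $h^2/16$. Otherwise the third square is at least $h^2\alpha^2/80$.

If $b$ is hidden, apply the same argument to $\hat u$. The second square is then at least $\rho^2/20$. $\square$

In Parts II and III, each observation contains a vector $\xi\in\{\pm1\}^k$ that is independent of the rest of the observation. Its coordinates are independent, and
$$\mathbb E\xi=\lambda\alpha a,\qquad\alpha=\frac{\sqrt{k/n}}{10\lambda}.$$
By (8), $\alpha\le1$, and $\alpha^2\asymp\kappa^2\varepsilon$. The divergence between signs with means $t$ and $-t$ is at most $3t^2$ for $0\le t\le1/2$. Here $t=1/(10\sqrt n)$, so $a$ is hidden. By Hoeffding's lemma, $Q-s\,\xi^Tv$ contributes $O(1)$ to the left side of (7).

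**Part II: rare noise.** Take $\eta=1/400$ and
$$p=\frac kn,\qquad S=\max\Big\{\sqrt L,\frac L{\sqrt k}\Big\}\le L,\qquad h=\frac{pL}\lambda,\qquad\rho=\frac{pS}{10\lambda}.$$
An observation contains $\xi$ and an indicator $I\sim\mathrm{Bernoulli}(p)$. When $I=1$, it also contains three independent objects:

- a vector $w\in\{\pm1\}^k$ with independent coordinates and mean $b/10$;
- two sets $J,J'\subset\{1,\dots,M\}$, each containing $j$ and containing every other index independently with probability $1/2$.

Put $\chi_J=1-\sum_{i\in J}\phi_i$ and
$$\ell=Q-s\,\xi^Tv-I\chi_J(x)\,(Ls+S\,w^Tu)+I\,\frac{\lambda(h^2+\rho^2)}{2p}\,\chi_J(x)\chi_{J'}(x).$$
This function of $(\theta,z)$ does not involve $j$, $a$ or $b$. Its expectation is (10) with $\chi_j=1-\phi_j-\frac12\sum_{i\ne j}\phi_i$. Both $\chi_J$ and $\chi_{J'}$ vanish near $x_j$, so $\nabla\ell(\theta^*;z)=0$ almost surely.

We verify (7). The coefficient of $I\chi_J\chi_{J'}$ is at most $pL^2/\lambda$, which is at most $L$ by (8). The terms containing $I$ therefore contribute at most $CI(L+S|q^Tw|)$ to $|e^T\nabla^2\ell\,e'|$, where $\|q\|\le1$ and $q$ is independent of $w$. Boundedness and Hoeffding's lemma give
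$$\mathbb Ee^{S|q^Tw|}\le\min\big\{e^{S\sqrt k},\,2e^{S/10+S^2/2}\big\}\le2e^L .$$
Since $p\le e^{-L}$, both $IL$ and $IS|q^Tw|$ have $\psi_1$ norm $O(1)$. This proves (7).

The vector $b$ is hidden, since one flip costs at most $3np/(100k)=0.03$.

To bound the probability of finding $K_j$, fix $a,b$. Let $P_j$ be the law of the sample, and let $P_0$ be its law when $J,J'$ are uniformly random subsets. If $N$ observations have $I=1$, then $dP_j/dP_0\le4^N$. The $K_j$ are disjoint, so
$$\frac1M\sum_jP_j(\hat x\in K_j)\le\frac{\mathbb E_04^N}M=\frac{(1+3p)^n}M\le\Big(\frac{e^3}{200}\Big)^k\le\frac18 .$$
Lemma 1 now gives lower bounds of the orders
$$\lambda\rho^2\asymp\frac{\varepsilon^2}\mu\Big(L+\frac{L^2}d\Big)\qquad\text{and}\qquad\lambda h^2\alpha^2\asymp\frac{\varepsilon^2}\mu\,\kappa^2\varepsilon L^2. \tag{11}$$

**Part III: points that look stationary.** If $\sigma<\sqrt\varepsilon$, then $\omega^2(\sigma)\le2\varepsilon L^2$, so (11) already covers the term with $\omega$. Assume now that $\bar\sigma=\min\{\sigma,1\}\ge\sqrt\varepsilon$. Take
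$$\eta=\frac{\sqrt{\bar\sigma}}{400},\qquad\rho=0,\qquad\lambda h=\bar\sigma\sqrt{\frac{\log M}{10n}} .$$
Since $\log M\asymp d\log(e/\bar\sigma)\lesssim dL$, we have $\lambda h\asymp\omega(\sigma)\sqrt\varepsilon$. By (8), $h\le1$ and $\lambda h\le\bar\sigma$.

An observation consists of $\xi$ and $y\sim N(\lambda h\,e_j,\bar\sigma^2I_M)$, where $e_j$ is the $j$th coordinate vector. Put
$$\Phi_i=s\phi_i+\frac h2(\phi_i^2-2\phi_i),\qquad \ell=Q-s\,\xi^Tv-\lambda hs+\frac{\lambda h^2}2+\sum_iy_i\Phi_i .$$
The expectation is (10) with $\chi_j=1-\phi_j$. At $\theta^*$ the only nonzero partial derivative is $\partial_s\ell=y_j-\lambda h$, so $\sigma(\theta^*)=\bar\sigma\le\sigma$.

At any point of $\Theta$, at most one $\Phi_i$ has a nonzero Hessian. That Hessian has norm $O(\eta^{-2})=O(1/\bar\sigma)$, while $\|y_i\|_{\psi_1}\lesssim\bar\sigma$. Hence (7) holds.

Let $P_0$ be the law of the sample when $y$ is centered. Then $\mathbb E_0(dP_j/dP_0)^2=\exp(n\lambda^2h^2/\bar\sigma^2)=M^{1/10}$. Two applications of Cauchy–Schwarz give
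$$\frac1M\sum_jP_j(\hat x\in K_j)\le\frac{M^{1/20}}M\sum_j\sqrt{P_0(\hat x\in K_j)}\le M^{-9/20}\le\frac18 .$$
Lemma 1 gives a lower bound of order
$$\lambda h^2\alpha^2\asymp\frac{\varepsilon^2}\mu\kappa^2\omega^2(\sigma)\ge\frac{\varepsilon^2}\mu\kappa^2\omega^2(\sigma/\beta). \tag{12}$$

**Part IV: the leading term.** For $\sigma>0$, fix a unit vector $e$ and take $\ell=\frac\mu2\|\theta\|^2-z\,e^T\theta$. Let $z\sim N(\pm t,\sigma^2)$ with $t=\sigma/(10\sqrt n)$. By (3), the minimizers $\pm te/\mu$ lie in the unit ball, and Assumptions 1–3 hold.

The two laws of the sample are within $1/10$ in total variation. So $e^T\hat\theta$ fails to have the correct sign with probability at least $0.45$, and then $\mathcal E(\hat\theta)\ge\sigma^2/(200\mu n)$.

The largest of this bound and those in (11) and (12) is at least $c\mathcal R_n$. Each probability was averaged over a finite family, so some member of that family attains it. $\square$

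### A.2 Proof of Proposition 1

Take $\beta=\Delta=1$. Let $B$ be the unit ball and $g_\theta=\nabla\ell(\theta;z)$. Say that a random variable $X$ has *scale* $K$ if $\mathrm{Prob}(|X|>uK)\le\varepsilon^u$ for all $u\ge1$.

A variable with $\|X\|_{\psi_1}\le r$ has scale $2Lr$. If $X$ has scale $K$, then integrating the tail bound $\varepsilon^u\le\varepsilon e^{1-u}$ gives
$$\mathbb P\big[|X|^q\mathbf 1\{|X|>K\}\big]\le e\,\varepsilon\,q!\,K^q,\qquad q=1,2,\dots \tag{13}$$
We use Lemmas 3 and 4 from Appendix A.4.

**Part I: peeling.** Let $(\varphi_t)$ be a family of nonnegative integrable functions. Suppose that
$$Z_m\ge\sup\{|(\mathbb P-\mathbb P_n)\varphi_t|:\mathbb P\varphi_t\le m\}\quad\text{and}\quad\mathbb EZ_m\lesssim\sqrt{mm_*}\quad\text{for all }m\ge m_*>0.$$
Let $m_0$ be a sufficiently large constant multiple of $m_*$. By Markov's inequality and a geometric sum, with probability at least $0.99$ we have $Z_{2^im_0}\le2^im_0/4$ for all $i\ge0$.

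If $\mathbb P\varphi_t>m_0$, choose $i$ with $2^{i-1}m_0<\mathbb P\varphi_t\le2^im_0$. Then $(\mathbb P-\mathbb P_n)\varphi_t\le\mathbb P\varphi_t/2$. On this event, therefore,
$$Z_{m_0}\le m_0/4\quad\text{and}\quad\mathbb P\varphi_t\le\max\{m_0,2\,\mathbb P_n\varphi_t\}\ \text{ for all }t. \tag{14}$$

**Part II: proof of (a).** Put $R=10\sqrt{L(d+L)}$, $m_*=R^2\varepsilon$ and $\varphi_\theta=\min\{\|D_\theta\|,2R\}^2$. By Lemma 4, $\|D_\theta\|$ has scale $2R$. Hence (13) gives $\mathbb P\|D_\theta\|^2\le\mathbb P\varphi_\theta+Cm_*$.

Let $r=\|\theta-\theta'\|$. The variable $Y=\|g_\theta-g_{\theta'}\|/r$ has scale $R$, and
$$|\varphi_\theta-\varphi_{\theta'}|\le(\sqrt{\varphi_\theta}+\sqrt{\varphi_{\theta'}})\,rY\le4RrY .$$
So this increment has scale $4R^2r$. Suppose $\mathbb P\varphi_\theta,\mathbb P\varphi_{\theta'}\le m$ with $m\ge m_*$. Splitting on $\{Y\le R\}$ and using (13) gives
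$$\|\varphi_\theta-\varphi_{\theta'}\|_{L_2}\le2R\sqrt m\,r+CR^2\sqrt\varepsilon\,r\lesssim R\sqrt m\sqrt r .$$
Apply Lemma 3 to $\{\theta\in B:\mathbb P\varphi_\theta\le m\}$, which contains $\theta^*$. The expected supremum is $O(R\sqrt{m\varepsilon}+R^2\varepsilon)=O(\sqrt{mm_*})$. Now (14) proves (a).

**Part III: proof of (b).** Since $\omega(\sqrt\varepsilon)\sqrt\varepsilon\lesssim\varepsilon L$, we may assume $s\ge\sqrt\varepsilon$. Put
$$m_*=\omega(s)\sqrt\varepsilon+\varepsilon L,\qquad\nu=s^2/m_*,\qquad H(y)=\min\{y^2/\nu,|y|\}.$$
The function $H$ is $2$-Lipschitz. It satisfies $H(y-y')\le4H(y)+4H(y')$ and $y^2=H(y)\max\{\nu,|y|\}$.

For $t=(\theta,v)\in B\times B$ let $f_t=v^TD_\theta$, and let $T_m=\{t:\mathbb PH(f_t)\le m\}$. With $r=\|t-t'\|$, the increment
$$X=f_t-f_{t'}=v^T(g_\theta-g_{\theta'})+(v-v')^TD_{\theta'}$$
has $\psi_1$ norm at most $3r$, and thus scale $6Lr$. For $t,t'\in T_m$ and $m\ge m_*\ge\varepsilon L$, the properties of $H$ and (13) give
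$$\mathbb PX^2\le8m(\nu+6Lr)+CL^2r^2\varepsilon\lesssim\nu m+mLr .$$
Since also $\|X\|_{L_2}\lesssim r$, we obtain $\|X\|_{L_2}\lesssim\min\{\sqrt{\nu m},r\}+\sqrt{mL}\sqrt r$. The increments of $H(f_t)$ are at most $2|X|$ in absolute value.

Let $Z_m$ be the supremum over $T_m$ of $|(\mathbb P-\mathbb P_n)f_t|+|(\mathbb P-\mathbb P_n)H(f_t)|$. By Lemma 3, and because $\omega(s)/s$ is non-increasing,
$$\mathbb EZ_m\lesssim\omega\big(s\sqrt{m/m_*}\big)\sqrt\varepsilon+\sqrt{mL\varepsilon}+L\varepsilon\le3\sqrt{mm_*}.$$
Apply (14) with $\varphi_t=H(f_t)$. If $\mathbb P_n\|D_\theta\|^2\le s^2$, then $\mathbb P_nH(f_t)\le s^2/\nu=m_*$ for every $v\in B$. So $t\in T_{m_0}$, and $|(\mathbb P-\mathbb P_n)f_t|\le m_0/4$. Taking the supremum over $v$ proves (b). $\square$

### A.3 Proofs of Theorem 2 and Corollary 1

Take $\beta=\Delta=1$, so that $\mu=1/\kappa$.

**Lemma 2 (the second stage).** *Fix $\theta_1$ with $\|\theta_1\|\le3/2$, and put $\gamma=\|\nabla F(\theta_1)\|$ and $\tau=\sigma(\theta_1)$. Suppose $\kappa(\gamma+\tau/\sqrt n+\sqrt\varepsilon)\le c$. With probability at least $0.99$, the point (6) satisfies*
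$$\|\hat\theta-\theta_1\|\le1/2,\qquad\|\nabla F(\hat\theta)\|\lesssim\tau/\sqrt n+\kappa\sqrt\varepsilon\,\gamma .$$

*Proof.* If $\tau=0$, then $\gamma=0$ and $\hat\theta=\theta_1$ almost surely. Assume $\tau>0$.

For $0<\rho\le1/2$, let $W$ be the supremum of $\|(\mathbb P-\mathbb P_n')g_\theta\|$ over $\|\theta-\theta_1\|\le\rho$. The functions $v^T(g_{\theta_1+\rho y}-g_{\theta_1})/\rho$, indexed by $(y,v)\in B\times B$, are $2$-Lipschitz in $\psi_1$ norm. Lemma 3 and $\varepsilon L\le\sqrt\varepsilon$ give $\mathbb EW\le\tau/\sqrt n+C\rho\sqrt\varepsilon$. So for an absolute constant $A$, with probability at least $0.99$,
$$W\le A(\tau/\sqrt n+\rho\sqrt\varepsilon).$$
Choose $\rho=\kappa(12\gamma+16A\tau/\sqrt n)$. If $c$ is small, then $\rho\le1/2$ and $16A\kappa\sqrt\varepsilon\le1$. Hence $\kappa(6\gamma+8W)\le\rho$.

Comparing $\hat\theta$ with $\theta_1$ in (6) gives
$$\|\mathbb P_n'g_{\hat\theta}\|+\tfrac\mu4\|\hat\theta-\theta_1\|\le\gamma+W .$$
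Thus $\|\hat\theta-\theta_1\|\le4\kappa(\gamma+W)\le\rho$, and $\hat\gamma:=\|\nabla F(\hat\theta)\|\le\gamma+2W$.

The ball of radius $2\kappa\hat\gamma$ about $\hat\theta$ therefore lies within distance $\rho$ of $\theta_1$. By Lemma 5, it contains a point $\pi$ with $\nabla F(\pi)=0$. Comparing $\hat\theta$ with $\pi$ in (6) gives
$$\hat\gamma-W\le\|\mathbb P_n'g_{\hat\theta}\|\le\|\mathbb P_n'g_\pi\|+\tfrac\mu4\|\pi-\hat\theta\|\le W+\hat\gamma/2 .$$
So $\hat\gamma\le4W$. Substituting the value of $\rho$ proves the lemma. $\square$

**Proof of Theorem 2.** The minimizer $\theta^*$ is interior, so $\mathbb Pg_{\theta^*}=0$. The objective in (5) thus has expectation at most $2\sigma^2$ at $\theta^*$. With probability at least $0.99$ it is at most $200\sigma^2$ at $\theta^*$, and hence also at $\theta_1$. In that case,
$$\mathbb P_n\|D_{\theta_1}\|^2\le800\sigma^2,\qquad\|\mathbb P_nD_{\theta_1}\|^2\le800\sigma^2/n .$$
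Apply Proposition 1 with $s^2=800\sigma^2$, and note that $\nabla F(\theta_1)=\mathbb PD_{\theta_1}$. With probability at least $0.97$,
$$\tau^2\lesssim\sigma^2+\varepsilon L(d+L),\qquad\gamma\lesssim\sigma/\sqrt n+\omega(\sigma)\sqrt\varepsilon+\varepsilon L. \tag{15}$$
Since $L(d+L)\le2n$, this implies $\gamma+\tau/\sqrt n\lesssim\sigma/\sqrt n+\sqrt\varepsilon$. By (3), Lemma 2 applies conditionally on the first sample. Using the PL condition and $\kappa^2\varepsilon\le1$, we conclude that with probability at least $0.96$,
$$\mathcal E(\hat\theta)\lesssim\frac1\mu\Big(\frac{\tau^2}n+\kappa^2\varepsilon\gamma^2\Big)\lesssim\frac{\sigma^2}{\mu n}+\frac{\varepsilon^2}\mu\Big(L+\frac{L^2}d+\kappa^2\omega^2(\sigma)+\kappa^2\varepsilon L^2\Big).$$
The right side is $\mathcal R_n$. $\square$

**Proof of Corollary 1.** Suppose $\theta_1$ satisfies the hypotheses of Lemma 2. By Lemma 5, there is a minimizer $\pi$ within distance $2\kappa\gamma$ of it. Applying Assumption 1 to each coordinate gives
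$$\tau\le\sigma(\pi)+2\sqrt d\,\|\theta_1-\pi\|\le\sigma+4\kappa\sqrt d\,\gamma .$$
Each application of (6) therefore replaces $\gamma$ by at most $C(\sigma/\sqrt n+\kappa\sqrt\varepsilon\gamma)$.

By (15), we start from $\gamma\lesssim\sigma/\sqrt n+\sqrt\varepsilon$. After one application the point has norm at most $3/2$, and by (3) it satisfies the hypotheses of Lemma 2 again. After two applications the gradient norm is $O(\sigma/\sqrt n+\kappa^2\varepsilon^{3/2})$, with probability at least $0.95$. The PL condition gives the claim. $\square$

### A.4 Auxiliary lemmata

**Lemma 3 (chaining).** *Let $\varepsilon\le1/e$, and let $T$ lie in a ball of radius $2$ in $\mathbb R^{2d}$. Let $f_t(z)$ be continuous in $t\in T$, with $f_{t_0}=0$ for some $t_0\in T$. Suppose that, with $r=\|t-t'\|$, each increment $f_t-f_{t'}$ has scale $Kr$ and satisfies $\|f_t-f_{t'}\|_{L_2}\lesssim\min\{a,r\}+b\sqrt r$. Then*
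$$\mathbb E\sup_{t\in T}|(\mathbb P-\mathbb P_n)f_t|\lesssim(\omega(a)+b)\sqrt\varepsilon+K\varepsilon .$$

*Proof.* We use Bernstein's maximal inequality [16, Theorem 2.10 and Corollary 2.6]. If $X_1,\dots,X_N$ satisfy $\mathbb P|X_i|^q\le\frac{q!}2VU^{q-2}$ for all integers $q\ge2$, then
$$\mathbb E\max_i|(\mathbb P-\mathbb P_n)X_i|\le\sqrt{2V\log(2N)/n}+U\log(2N)/n .$$
By (13), an increment $X$ satisfies the moment condition with $U=Kr$ and $V=\mathbb PX^2+2e\varepsilon K^2r^2$.

Put $r_i=8\cdot2^{-2^i}$. Choose $r_i$-nets $T_i\subset T$ with $T_0=\{t_0\}$ and $\log|T_i|\lesssim2^id$. Telescope $f_t$ along its nearest points in these nets, which is justified by continuity. Links from $T_i$ to $T_{i+1}$ have length at most $2r_i$. The expected supremum is therefore at most a constant times
$$\sum_{i\ge0}\Big[\big(\min\{a,r_i\}+b\sqrt{r_i}+K\sqrt\varepsilon\,r_i\big)\sqrt{2^i\varepsilon}+Kr_i2^i\varepsilon\Big].$$
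The terms with $b$ and $K$ sum to $O(b\sqrt\varepsilon+K\varepsilon)$. It remains to check that $\sum_i2^{i/2}\min\{a,r_i\}\lesssim\omega(a)$. This is clear for $a=0$ and for $a\ge1$. Otherwise, the indices with $2^i<2\log_2(2/a)$ contribute $O(\omega(a))$. The remaining indices have $r_i\le4a\,2^{-2^{i-1}}$ and contribute $O(a)$. $\square$

**Lemma 4 (norm of a sub-exponential vector).** *Let $\varepsilon\le1/e$. If $Y\in\mathbb R^d$ satisfies $\|v^TY\|_{\psi_1}\le1$ for every unit $v$, then $\|Y\|$ has scale $10\sqrt{L(d+L)}$.*

*Proof.* For integers $q\ge1$ we have $\mathbb E(v^TY)^{2q}\le2(2q)!$. For $v$ uniform on the sphere,
$$\mathbb Ev_1^{2q}=\frac{(2q-1)!!}{d(d+2)\cdots(d+2q-2)} .$$
Averaging over $v$ gives $\mathbb E\|Y\|^{2q}\le2\,(2q(d+2q))^q$. By Markov's inequality,
$$\mathrm{Prob}\big(\|Y\|^2>2eq(d+2q)\big)\le2e^{-q}.$$
For $u\ge1$ take $q=\lceil2uL\rceil\le3uL$. Then $2eq(d+2q)\le100u^2L(d+L)$ and $2e^{-q}\le\varepsilon^u$. $\square$

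The next lemma is a local form of the known error bound for PL functions [17], proved by an Ekeland-type argument.

**Lemma 5 (a nearby minimizer).** *Suppose Assumption 3 holds, and $\Theta$ contains the closed ball of radius $2\|\nabla F(\theta)\|/\mu$ about $\theta$. Then this ball contains a minimizer $\pi$ with $\nabla F(\pi)=0$.*

*Proof.* If $\nabla F(\theta)=0$, take $\pi=\theta$. Otherwise let $\pi$ minimize $\sqrt{\mathcal E(\cdot)}+c_1\|\cdot-\theta\|$ over the ball, where $c_1=\frac23\sqrt{\mu/2}$. Then
$$\|\pi-\theta\|\le\sqrt{\mathcal E(\theta)}/c_1\le\tfrac32\|\nabla F(\theta)\|/\mu,$$
so $\pi$ is interior. If $\mathcal E(\pi)>0$, the PL condition gives $\|\nabla\sqrt{\mathcal E}(\pi)\|\ge\sqrt{\mu/2}>c_1$, contradicting minimality. Hence $\pi$ is an interior minimizer of $F$. $\square$

## B Proofs for Section 3

### B.1 Proof of Proposition 2

The map $\psi$ and its first two derivatives are bounded by absolute constants for $\|x\|\le2$. So $e^T\nabla^2\ell\,e'$ is Gaussian, with mean $O(\mu)$ and standard deviation $O(b)$. Thus (7) holds with $\beta=1$. The PL condition is immediate, and $\nabla\ell(0;Z)=0$.

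The sample mean $\bar Z$ is a vector, and $n\|\bar Z\|^2$ is chi-squared with $d-1$ degrees of freedom. Put $\zeta=b\|\bar Z\|$. With probability at least $9/10$ we have $\zeta^2\asymp b^2d/n$, and hence $0<\zeta\le\mu$.

The empirical risk is at least $\frac\mu2\|u\|^2-\zeta\|u\|\ge-\zeta^2/(2\mu)$. This value is attained in $\Theta$, at a point with $\|x\|=\pi/2$ and $\|u\|=\zeta/\mu$. Every empirical risk minimizer is therefore an unconstrained minimizer, and so is stationary. It has $\|u\|=\zeta/\mu$ and excess risk $\zeta^2/(2\mu)$.

Start gradient descent with the scalar block in $(0,1]$ and the other block zero. The other block then stays parallel to $\bar Z$. In the resulting scalar coordinates, the iteration is
$$u_{t+1}=(1-\mu)u_t+\zeta\sin x_t,\qquad x_{t+1}=x_t+\zeta u_t\cos x_t .$$
Since $\cos x\le\pi/2-x$ on $[0,\pi/2]$, induction shows that $u_t\in[0,1]$ and that $x_t$ is non-decreasing in $[0,\pi/2]$. In particular, the iterates stay in $\Theta$.

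Because $x_1>0$, we have $x_t\to x_\infty>0$ and $u_t\to(\zeta/\mu)\sin x_\infty>0$. The second recursion then forces $\cos x_\infty=0$. The limit is $(\pi/2,\zeta/\mu)$, which is an empirical risk minimizer. $\square$

### B.2 Proof of Proposition 3

Since $\mathbb Eqq^T=pI_k$,
$$F(x,u)=\frac{p^2}{2\mu}\Big\|x-\frac\mu pu-x^*\Big\|^2 .$$
The identity $\|\nabla_uF\|^2=2\mu F$ gives the PL condition. All sample gradients vanish at $(x^*,0)$. Condition (7) holds with $\beta\le C$, because products of Gaussians are sub-exponential and $p\le\mu\le1$.

Draw $x^*$ uniformly from the unit sphere, and let $\Pi$ be the projection onto the span of $q_1,\dots,q_n$. Then $\mathbb E\|\Pi x^*\|^2\le np/k=1/8$. So $\|x^*-\Pi x^*\|^2\ge1/2$ with probability at least $3/4$.

Given the $q_i$, the reflection $x^*\mapsto2\Pi x^*-x^*$ preserves the prior, the data and this event. At least one of $x^*$ and its reflection is at distance at least $\|x^*-\Pi x^*\|$ from $\hat x-(\mu/p)\hat u$. Hence $F(\hat\theta)\ge p^2/(4\mu)=k^2/(256\mu n^2)$ with probability at least $3/8$. $\square$

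### B.3 Proof of Proposition 4

Use the notation of Appendix A.1 with $\eta=1/400$, $h=\alpha=0$, $\chi_j=1-\phi_j$ and $\lambda\rho=\sqrt{k/n}/10$. Let $z\in\{\pm1\}^k$ have independent coordinates and mean $\lambda\rho b$, and set
$$\ell=Q-\chi_j(x)\,z^Tu+\tfrac\lambda2\rho^2\chi_j(x)^2 .$$
The population risk is (9), and $\sigma(\theta^*)=0$. Condition (7) follows from Hoeffding's lemma and $\rho\le1$. Each coordinate of $z$ has mean $\pm1/(10\sqrt n)$, so $b$ is hidden.

Run the algorithm with $\chi_j$ replaced by the constant one. This run is independent of $j$, and it agrees with the true run up to and including the first point chosen in $K_j$. Therefore
$$\mathrm{Prob}(\hat x\in K_j)\le e^{d/2}/M\le(e^3/200)^k\le1/8 .$$
By Lemma 1, $\mathcal E(\hat\theta)\ge\lambda\rho^2/40\asymp d/(\mu n)$ with probability at least $1/8$. Rescaling gives the claim. $\square$
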